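# The Spectral Region of Monotone Stochastic Matrices: The Order of the Gap to the Unit Circle in Every Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic matrix is monotone if each row stochastically dominates the row above it. The region $\Xi_n$ formed by the eigenvalues of all $n\times n$ monotone matrices is known for $n\le3$. For $n\ge4$ it is known to lie in the Karpelevich region of order $n-1$. For every $n\ge4$ and every direction, we determine the radial gap between $\Xi_n$ and the unit circle, up to absolute multiplicative constants. The answer depends on a single continued-fraction convergent of the direction. The largest gap has order $n^{-4/3}$, and the omitted part of the disc has area of order $n^{-3/2}$. The optimal slope in the Dmitriev–Dynkin sector bound drops from order $n$ to order $n^{2/3}$. The exact boundary curve and the optimal constants are not determined.

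## 1 Introduction

The nonreal eigenvalues of a Markov chain describe its oscillations. The argument gives the frequency, and the distance to the unit circle gives the damping. Dmitriev and Dynkin [1] and Karpelevich [2] determined which combinations are possible with $n$ states. Models usually carry more structure than a state count, and the corresponding question for structured chains has a separate answer for each class.

Verbeken, Vagenende, Guerry, Algaba and Ginis [3] answered it for the four-state cycle with self-loops, settling a conjecture of Ran and Teng [4]. Among the other subclasses to which they refer are the monotone matrices [5]. These describe chains on an ordered scale, such as income classes or credit ratings, in which a higher starting state leads to a stochastically higher next state.

Cycles and order work against each other. Cycles produce the least damped oscillations, but an order-preserving map of a finite line has no cycles other than fixed points. We determine, up to constants, how much damping this conflict forces at each frequency. One consequence is that a ratio $R$ of frequency to damping requires about $R^{3/2}$ states in a monotone chain, whereas about $R$ states suffice without monotonicity.

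Section 2 reviews the setting and earlier results. Section 3 states the theorem and outlines the argument, and Section 4 discusses its scope. The Appendix contains the complete proof.

## 2 Mathematical Background

### 2.1 Spectral Regions and Cycles

Let $K_n$ be the set of eigenvalues of $n\times n$ row-stochastic matrices. It contains the regular $n$-gon and meets the unit circle at the roots of unity of order at most $n$ [2]. The Dmitriev–Dynkin inequality [1] states that

$$|\operatorname{Im}\lambda|\le\cot(\pi/n)\,(1-\operatorname{Re}\lambda)\qquad(\lambda\in K_n).$$

The $n$-cycle with equal self-loops attains equality. For $n=4$ this is the right boundary in [3]. Verbeken and Ginis [6] have since determined the region of the $n$-cycle with self-loops for all $n$.

### 2.2 Monotone Matrices and Random Maps

Write $[n]=\{1,\dots,n\}$. Following Daley [7], a row-stochastic matrix $P$ is *monotone* if $\sum_{l\ge j}P_{il}$ is nondecreasing in $i$ for each $j$.

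Equivalently, there is a random nondecreasing map $f:[n]\to[n]$ with $\mathbb P(f(i)=j)=P_{ij}$. Indeed, one may take $f(i)=\min\{j:\sum_{l\le j}P_{il}\ge\omega\}$ with $\omega$ uniform on $(0,1)$, and the converse is immediate. Monotone matrices are closed under products and convex combinations. A rate matrix $Q$ is a *monotone generator* if $e^{tQ}$ is monotone for all $t\ge0$.

### 2.3 Earlier Results on the Monotone Region

Let $\Xi_n$ be the set of eigenvalues of monotone matrices of order $n$. Baake and Sumner [8] showed that $\Xi_3$ is real. The closest earlier work is that of Vagenende, Verbeken and Guerry [5], who determined $\Xi_n$ for $n\le3$ and proved $\Xi_n\subseteq K_{n-1}$ for $n\ge4$. Star-convexity is treated in [9].

The inclusion in $K_{n-1}$ gives a sector slope of order $n$. The gap to the circle that it guarantees is $O(n^{-2})$ in every direction, and zero at roots of unity of order below $n$.

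### 2.4 Contribution

We prove matching upper and lower bounds for the gap, uniformly in the order and the direction.

Several tools are classical. The function $W$ below is a penalized form of the $2$-variation of Wiener and Young (see [10]), and the penalty is related to truncated variation [11]. The constructions use the scale function of a skip-free walk [12] and the Bauer–Fike perturbation argument [13]. We prove what we need of each. Beyond elementary probability and linear algebra, we use without proof only Doob's $L^2$ inequality and the basic properties of continued fractions [14].

## 3 The Monotone Region

### 3.1 Statement of the Theorem

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Put $e(x)=e^{2\pi ix}$.

The set $\Xi_n$ is compact, invariant under conjugation, and star-shaped about $0$ (Lemma 1). It is therefore described by the *gap*

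$$D_n(\theta)=1-\max\{r\ge0:\ r\,e(\theta)\in\Xi_n\}.$$

Since $D_n(0)=0$, it suffices to consider $0<\theta\le\frac12$.

Let $p_k/q_k$ be the continued-fraction convergents of $\theta$, so that $q_0=1<q_1=\lfloor1/\theta\rfloor<q_2<\cdots$. For rational $\theta$, use the expansion given by Euclid's algorithm, and let the denominator after the last convergent be $\infty$.

**Theorem (Gap of the monotone spectral region).** *Let $n\ge4$ and $0<\theta\le\frac12$. Let $k$ be the least index with*

$$q_k\,q_{k+1}^3\ge n^2 .$$

*Then*

$$
D_n(\theta)\asymp
\begin{cases}
\theta\,n^{-2/3}, & k=0,\\[6pt]
\dfrac{q_k}{n^2}+\dfrac1n\,\Bigl|\theta-\dfrac{p_k}{q_k}\Bigr|^{1/2}, & k\ge1 .
\end{cases}
$$

*The implied constants depend on neither $n$ nor $\theta$.*

**Corollary.** *For $n\ge4$ the following hold.*

1. *The optimal sector satisfies*
$$\sup_{\lambda\in\Xi_n\setminus\{1\}}\frac{|\operatorname{Im}\lambda|}{1-\operatorname{Re}\lambda}\asymp n^{2/3}.$$
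*The supremum of $|\operatorname{Im}\mu|/|\operatorname{Re}\mu|$ over the nonzero eigenvalues of monotone generators of order $n$ has the same order.*
2. $\sup_\theta D_n(\theta)\asymp n^{-4/3}$.
3. $\pi-\operatorname{area}(\Xi_n)\asymp n^{-3/2}$.
4. *$D_n(p/q)\asymp q/n^2$ for every reduced fraction with $2\le q\le\sqrt n$.*

### 3.2 Outline of the Proof

Suppose that $Pv=(1-\delta)e(\theta)v$. The classical method uses the convex hull of the coordinates of $v$, which forgets their order. We regard $v(1),\dots,v(n)$ as a path.

1. **The chain moves slowly.** A nondecreasing reparametrization cannot increase the $2$-variation of a path, while the eigenvalue equation says that little is lost on average. For $T\ge q_1$, this confines suitable trajectories of length $T$ to about $n\sqrt{\delta T}$ states.
2. **The oscillation needs many states.** Along these trajectories, a function of the state rotates by nearly $\theta$ per step. If $\theta$ is close to $p/q$, this is a rotation of order $q$ combined with a slow drift. Following the rotation for time $t\gtrsim q$ requires about $\sqrt{qt}$ states when $q\ge2$, and the drift keeps moving the chain to new states.
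3. **The resulting bound is attained.** We unroll one or two cycles into a mean-zero random walk on a line. The leading eigenvalue is then close to that of a discrete Dirichlet Laplacian.

## 4 Discussion

### 4.1 The Shape of the Region

Where $K_n$ touches the circle at a root of unity of small order $q\ge2$, the region $\Xi_n$ stops at a distance of order $q/n^2$. On either side, the gap grows like the square root of the angular distance. At $1$ the growth is linear instead, and the gap reaches its largest order at angles near $n^{-2/3}$.

The constructions use only walks with at most three step sizes, one four-state matrix, and mixing with identity and constant maps. Arbitrary state-dependent monotone transitions therefore reduce the damping by at most a constant factor.

### 4.2 Limitations

1. **Constants.** The constants in the proof are far from optimal. The theorem does not give the exact boundary for any fixed $n\ge4$.
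2. **Total order.** The argument uses a linearly ordered state space and makes no claim about partial orders.
3. **Single eigenvalues.** We do not determine which eigenvalues can occur together.

## References

[1] N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, *Izv. Akad. Nauk SSSR Ser. Mat.* 10 (1946), 167–184.

[2] F. I. Karpelevich, On the characteristic roots of matrices with nonnegative elements, *Izv. Akad. Nauk SSSR Ser. Mat.* 15 (1951), 361–383.

[3] B. Verbeken, B. Vagenende, M.-A. Guerry, A. Algaba and V. Ginis, Early evidence of vibe-proving with consumer LLMs: a case study on spectral region characterization with ChatGPT-5.2 (Thinking), arXiv preprint, February 2026.

[4] A. C. M. Ran and Z. E. Teng, The nonnegative inverse eigenvalue problem with prescribed zero patterns in dimension three, *Electron. J. Linear Algebra* 40 (2024).

[5] B. Vagenende, B. Verbeken and M.-A. Guerry, Eigenvalue regions and realising monotone stochastic matrices, *Electron. J. Linear Algebra* 42 (2026), 387–398.

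[6] B. Verbeken and V. Ginis, On the spectral region of $n$-cycle stochastic matrices, arXiv:2606.10143.

[7] D. J. Daley, Stochastically monotone Markov chains, *Z. Wahrsch. Verw. Gebiete* 10 (1968), 305–317.

[8] M. Baake and J. Sumner, On equal-input and monotone Markov matrices, arXiv:2007.11433.

[9] B. Vagenende, B. Verbeken and M.-A. Guerry, Star-convexity of the eigenvalue regions for stochastic matrices and certain subclasses, *Mathematics* 13 (2025).

[10] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, *Acta Math.* 67 (1936), 251–282.

[11] R. M. Łochowski, On truncated variation of Brownian motion with drift, *Bull. Pol. Acad. Sci. Math.* 56 (2008).

[12] F. Avram and M. Vidmar, First passage problems for upwards skip-free random walks via the scale functions paradigm, *Adv. Appl. Probab.* 51 (2019).

[13] F. L. Bauer and C. T. Fike, Norms and exclusion theorems, *Numer. Math.* 2 (1960), 137–141.

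[14] A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.

## Appendix: Complete Proof

Given a monotone $P$, let $f_1,f_2,\dots$ be independent copies of its random map. Put $F_t=f_t\circ\cdots\circ f_1$, with $F_0$ the identity. The chain is $X_t=F_tX_0$, where $X_0$ is independent of the maps, and $\mathcal F_t$ is the natural filtration. Thus $P^tv(j)=\mathbb E\,v(F_tj)$. The letter $K$ denotes a large absolute constant, chosen separately in each proof.

If $p/q$ and $p^+/s$ are consecutive convergents of $\theta$ and $\varepsilon=|\theta-p/q|$, then

$$\frac1{2qs}\le\varepsilon\le\frac1{qs},\qquad p^+q-ps=\operatorname{sign}(\theta-p/q).\tag{1}$$

### 1) Elementary properties

**Lemma 1.** *For $n\ge2$, the set $\Xi_n$ is compact, invariant under conjugation, star-shaped about $0$ and about $1$, and contained in $\Xi_{n+1}$. Moreover, $D_4(\phi)\lesssim|\phi|$ for all real $\phi$.*

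*Proof.* Compactness and symmetry are clear, and adjoining an absorbing top state gives the inclusion.

Every point of $\Xi_n$ is an eigenvalue of a monotone matrix acting on vectors modulo constants. (For the point $1$, use the identity.) On this quotient a constant map acts as $0$ and the identity acts as $1$. Mixing with these two maps gives both star properties.

Finally, choose the maps $(1,1,2,3)$ and $(3,4,4,4)$ with equal probability. On the differences $d_j=v(j+1)-v(j)$, the resulting matrix acts by $(d_1,d_2,d_3)\mapsto\frac12(d_3,d_1,d_2)$. Hence $\Xi_4$ contains the two triangles with vertices $0$, $1$ and $\frac12e(\pm\frac13)$. This gives the last claim. ∎

### 2) A maximal estimate

**Lemma 2.** *Let $(Z_t)$ be an adapted process in a Euclidean space, with $Z_0$ deterministic. Suppose that $|Z_t|\le|Z_0|$ and $|\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]|\le\kappa|Z_0|$ for all $t$. Then*

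$$\mathbb E\max_{t\le T}|Z_t-Z_0|\le6|Z_0|\sqrt{\kappa T}.$$

*Proof.* We may assume $|Z_0|=1$ and $\kappa T\le1$. Write $Z_t-Z_0=Z'_t+Z''_t$, where $Z'$ is a martingale starting at $0$ and $|Z''_t|\le\kappa t$. Then

$$\mathbb E|Z_T-Z_0|^2\le2-2\langle\mathbb EZ_T,Z_0\rangle\le2\kappa T .$$

So $\|Z'_T\|_{L^2}\le\sqrt{2\kappa T}+\kappa T$. By Doob's inequality, the expected maximum is at most $2\sqrt{2\kappa T}+3\kappa T\le6\sqrt{\kappa T}$. ∎

### 3) A coordinate in which the chain moves slowly

Fix $\tau=1/20$. Let $v:[n]\to V$, where $V$ is a Euclidean space.

A *system* is a possibly empty list of pairs $(a_k,b_k)$ of states with $a_1\le b_1\le a_2\le b_2\le\cdots$. Its *increments* are $y_k=v(b_k)-v(a_k)$, and its *score* is $\sum_k(|y_k|^2-\tau^2)$. Let $W(j)$ be the largest score of a system in $[1,j]$. Then $W$ is nonnegative and nondecreasing. By concatenation,

$$\text{every system in }[i,j]\text{ has score at most }W(j)-W(i).\tag{2}$$

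Fix an optimal system in $[1,n]$. Its increments satisfy $|y_k|\ge\tau$. Put

$$Y=\sum_k|y_k|^2\ge W(n),\qquad \Gamma_T=\max_{j\in[n]}\ \max_{t\le T}|W(F_tj)-W(j)| .$$

**Lemma 3 (Slow motion).** *Let $U$ be a linear isometry of $V$, and let $\kappa\ge0$. Assume that either $Pv=(1-\kappa)Uv$, or $|Pv(j)-Uv(j)|\le\kappa\tau/2$ for all $j$. Assume also that for some $v_0\in V$,*

$$|v(j)-v_0|\le\tau+\max_{t\le T}|P^tv(j)-v(j)|\qquad(j\in[n]).\tag{3}$$

*Then $\mathbb E\Gamma_T\le\frac1{25}+108\,Y\sqrt{\kappa T}$.*

*Proof.* **Step 1: the increments barely change.** Let

$$Z_t=\bigl(U^{-t}(v(F_tb_k)-v(F_ta_k))\bigr)_k .$$

Since $F_t$ is nondecreasing, it maps the optimal system to a system with the same number of pairs. Optimality gives $|Z_t|^2\le Y=|Z_0|^2$.

The conditional drift of $Z_t$ has norm at most $\kappa\sqrt Y$. In the first case this is immediate. In the second case each component has drift at most $\kappa\tau$, and there are at most $Y/\tau^2$ components. Put

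$$\Delta=\max_{t\le T}\sum_k\bigl|\,|Z_{t,k}|^2-|y_k|^2\bigr|.$$

By Cauchy–Schwarz, $\Delta\le2\sqrt Y\max_{t\le T}|Z_t-Z_0|$. Lemma 2 gives $\mathbb E\Delta\le12Y\sqrt{\kappa T}$.

**Step 2: every state is trapped between pairs.** Let $B=\max_k|y_k|^2$, with $B=0$ for the empty system. Fix $j$, and let $L_j$ be the score of the pairs with $b_k\le j$.

At most one pair has $a_k<j<b_k$. Hence the pairs with $a_k\ge j$ have score at least $W(n)-L_j-B$. The images of these two groups lie in $[1,F_tj]$ and $[F_tj,n]$ respectively. By (2),

$$L_j-\Delta\le W(F_tj)\le L_j+B+\Delta\qquad(t\le T).$$

At $t=0$ this holds without $\Delta$. Therefore $\Gamma_T\le B+\Delta$.

If $j$ is an endpoint of the optimal system, no pair straddles $j$. The same argument then gives $|W(F_tj)-W(j)|\le\Delta$.

**Step 3: bound $B$.** For an endpoint $j$, applying (2) to a single pair gives $|v(F_tj)-v(j)|^2\le\tau^2+\Delta$. By (3),

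$$|v(j)-v_0|\le\tau+\sqrt{\tau^2+\mathbb E\Delta}.$$

Thus $B\le16\tau^2+8\,\mathbb E\Delta$, and $\mathbb E\Gamma_T\le16\tau^2+9\,\mathbb E\Delta$. ∎

### 4) The number of states needed to imitate a cycle

**Lemma 4 (Cyclic colourings).** *Let $q\ge2$ and $t\ge q/16$ be integers. Let $A\subseteq[n]$ and $c:A\to\mathbb Z/q\mathbb Z$. Suppose that a monotone chain started at some $j_0\in A$ satisfies, with probability at least $9/10$,*

$$X_i\in A\quad\text{and}\quad c(X_i)=c(j_0)+i\qquad\text{for all }0\le i\le t.$$

*Then $|A|\gtrsim\sqrt{qt}$.*

*Proof.* Clearly $|A|\ge\min(t,q)$, which suffices if $t\le Kq$. Assume $t>Kq$.

Compose the random map with a nondecreasing retraction of $[n]$ onto $A$. This gives a monotone chain on $A$ that still satisfies the hypothesis. So we may assume $A=[n]$.

Let $V=\mathbb R^{\mathbb Z/q\mathbb Z}$, and let $U$ shift the standard basis by one. Let $g(j)$ be the basis vector with index $c(j)$, and put

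$$v=\frac1t\sum_{i=0}^{t-1}U^{-i}P^ig .$$

Each $v(j)$ is a probability vector, so $Y\le2n$. Telescoping gives $|Pv-Uv|\le2/t$, and hence $|P^iv-U^iv|\le2i/t$.

The average of $U^iv(j)$ over $0\le i<q$ is the uniform probability vector $v_0$. Thus (3) holds with $T=q$ if $K\ge40$. Lemma 3 with $\kappa=80/t$ gives

$$\mathbb E\Gamma_q\le\tfrac1{25}+216\,n\sqrt{80q/t}.\tag{4}$$

Let $j_*$ maximize $|v|$. By hypothesis $|v(j_*)|\ge|v(j_0)|\ge0.9$. So one coordinate of $v(j_*)$ is at least $0.81$, and all others are at most $0.19$. The $q$ shifts of $v(j_*)$ are therefore at mutual distance at least $0.62\sqrt2>0.8$.

Apply Lemma 2 to $U^{-i}v(F_ij_*)$ with $\kappa=3/t$. For large $K$, with probability at least $1/2$,

$$|v(F_ij_*)-U^iv(j_*)|\le0.1\qquad\text{for all }0\le i<q .$$

On this event, the values of $v$ at the $q$ states $F_ij_*$ are at mutual distance at least $1/2$. Sort these states and use consecutive ones as pairs. By (2), $(q-1)(\frac14-\tau^2)\le2\Gamma_q$.

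Hence $\mathbb E\Gamma_q\ge0.06(q-1)$. Comparison with (4) gives $n\sqrt{q/t}\gtrsim q$. ∎

### 5) From an eigenvector to a localized phase

The next lemma produces a starting distribution under which the chain stays among few states and carries a steadily rotating phase.

**Lemma 5.** *Let $P$ be monotone with eigenvalue $\lambda=(1-\delta)e(\theta)$, where $0\le\delta\le1$ and $0<\theta\le\frac12$. Let $T\ge q_1$ be an integer. Then $n^2\delta T\gtrsim1$.*

*Moreover, there are a function $W:[n]\to\mathbb R$, a number $w>0$, a set $G\subseteq[n]$, a probability vector $\nu$, and a function $z:[n]\to\mathbb C$ with $|z|=1$, such that:*

- *(a) With probability at least $19/20$, $|W(F_tj)-W(j)|\le w$ for all $j$ and all $t\le T$.*
- *(b) $\nu(G)\ge c_0$ for an absolute constant $c_0>0$, and for every $j\in G$,*
$$\#\{i:|W(i)-W(j)|\le2w\}\lesssim n\sqrt{\delta T}.$$
- *(c) For all $t\ge0$,*
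$$\|\nu P^t-\nu\|_1\lesssim\delta t,\qquad \mathbb E_\nu|z(X_t)-e(t\theta)z(X_0)|^2\lesssim\delta t .$$

*Proof.* **Step 1: choose a scale.** Let $Pv=\lambda v$ with $v\ne0$. Since $\lambda\ne1$, the vector $v$ is nonconstant.

For $x>0$, let $N(x)$ be the largest number of pairs in a system whose increments all have modulus at least $x$. This is a left-continuous nonincreasing step function, bounded by $n$ and zero for large $x$. So $x^3N(x)$ attains a positive maximum. Rescale $v$ so that the maximum occurs at $x=1$, and put $m=N(1)$. Then $1\le m\le n$ and $N(x)\le m/x^3$.

Define $W$, $Y$ and $\Gamma_T$ from $v$ as in part 3. Since the optimal increments have modulus at least $\tau$,

$$W(n)\le Y\le\tau^2N(\tau)+\int_\tau^\infty2xN(x)\,dx\le60m .$$

**Step 2: prove (a).** For $t=\lfloor q_1/2\rfloor$ we have $\frac14\le t\theta\le\frac12$, so $|1-\lambda^t|\ge1$. Thus $|v(j)|\le|P^tv(j)-v(j)|$, and (3) holds with $v_0=0$. Lemma 3, with $U$ multiplication by $e(\theta)$, gives

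$$\mathbb E\Gamma_T\le\tfrac1{25}+6480\,m\sqrt{\delta T}.$$

On the other hand, (2) gives

$$|v(j)|^2\le\mathbb E|v(F_tj)-v(j)|^2\le\tau^2+\mathbb E\Gamma_T .$$

Some increment has modulus at least $1$, so $\max|v|^2\ge\frac14$. It follows that $m\sqrt{\delta T}\gtrsim1$. In particular $n^2\delta T\gtrsim1$ and $\delta>0$.

Put $w=1+20\,\mathbb E\Gamma_T$. Then (a) holds by Markov's inequality, and

$$1\le w\lesssim m\sqrt{\delta T}.$$

**Step 3: define $G$.** For $l\in\mathbb Z$, call the interval $\{j:lw\le W(j)<(l+1)w\}$ the $l$-th *cell*. Call it *crowded* if the cells $l-2,\dots,l+2$ together contain more than $Knw/m$ states. There are at most $5m/(Kw)$ crowded cells.

Let $G$ be the union of the other cells. The counting bound in (b) follows from the bound on $w$.

**Step 4: approximate $v$ by a function of small total variation.** Put $L=1200$. Let $h(j)=L$ on $G$ and $h(j)=2\tau=\frac1{10}$ off $G$. Set $j_0=1$, and let $j_{i+1}$ be the first $j>j_i$ with $|v(j)-v(j_i)|>h(j)$, as long as one exists.

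Define $g(j)=v(j_i)$, where $j_i$ is the last of these indices not exceeding $j$. Then $|v-g|\le h$, and the total variation of $g$ is

$$\operatorname{TV}(g)=\sum_i|v(j_{i+1})-v(j_i)|.$$

If $x\ge x_0\ge2\tau$, then $x\le2(x^2-\tau^2)/x_0$. So the terms larger than $L$ contribute at most $2W(n)/L\le m/10$.

Every other term ends in a crowded cell and exceeds $\frac1{10}$. By (2), the terms with both ends in a given crowded cell contribute at most $20w$. At most one further term enters that cell, and it contributes at most $L$. Since $w\ge1$, the choice $K=50(20+L)$ gives

$$\operatorname{TV}(g)\le\frac m{10}+\frac{5m}{Kw}(20w+L)\le\frac m5 .$$

**Step 5: construct an approximate left eigenvector.** Take a system $(a_k,b_k)_{k\le m}$ whose increments have modulus at least $1$. Define a row vector $u^0$ by

$$u^0x=\sum_{k=1}^m\gamma_k\,(x(b_k)-x(a_k)),$$

where the unit complex numbers $\gamma_k$ make each term positive at $x=v$. Then $u^0v\ge m$ and $\|u^0\|_1\le2m$. Since $F_t$ maps systems to systems, $|u^0P^tg|\le\operatorname{TV}(g)$ for all $t$. Put

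$$u=\delta\sum_{t\ge0}(1-\delta)^t\,e(-t\theta)\,u^0P^t .$$

Then $\|u\|_1\le2m$, $|ug|\le m/5$, and $uv=u^0v/(2-\delta)\ge m/2$. Hence

$$\frac m2\le|ug|+\sum_j|u_j|h(j)\le\frac m5+\frac m5+L\sum_{j\in G}|u_j| .$$

So $\sum_{j\in G}|u_j|\ge m/(10L)$. Thus $\|u\|_1\asymp m$, and $\nu=|u|/\|u\|_1$ satisfies $\nu(G)\ge1/(20L)$. This completes (b).

**Step 6: prove (c).** From $u=\delta u^0+(1-\delta)e(-\theta)uP$ we get $\|e(-\theta)uP-u\|_1\le4\delta m$. Therefore

$$\|e(-t\theta)uP^t-u\|_1\le4\delta tm .$$

Now $|u|P^t\ge|uP^t|$ entrywise, and $|u|P^t$ has the same total mass as $|u|$. So $\||u|P^t-|u|\|_1\le8\delta tm$, which is the first estimate.

Choose $z(j)$ of modulus one with $u_jz(j)=|u_j|$. Then

$$\|u\|_1\,\mathbb E_\nu|z(X_t)-e(t\theta)z(X_0)|^2=2\operatorname{Re}\bigl(uz-e(-t\theta)uP^tz\bigr)\le8\delta tm ,$$

which is the second. ∎

### 6) The obstruction from one convergent

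**Lemma 6.** *Let $0<\theta\le\frac12$ and $\delta=D_n(\theta)$. Let $p/q$ be a convergent of $\theta$ whose next denominator $s$ is finite, and put $\varepsilon=|\theta-p/q|$. Then*

$$
\delta\gtrsim
\begin{cases}
\min\{s/n^2,\ \varepsilon n^{-2/3}\},&q=1,\\[2pt]
\min\{s/n^2,\ \sqrt\varepsilon/n,\ \varepsilon/q\},&q\ge2.
\end{cases}
$$

*Proof.* Apply Lemma 5 with $T=s$. If $s<32$, then $\delta\gtrsim1/(n^2s)\gtrsim s/n^2$. If $\delta>\varepsilon/(32Kq)$, the claim also holds. Assume neither is the case.

**Step 1: divide time into blocks.** Put

$$t=\bigl\lceil\max\{q/16,\ K\delta/\varepsilon^2\}\bigr\rceil,\qquad\ell=\varepsilon t,\qquad H=\Bigl\lfloor\frac1{4q\ell}\Bigr\rfloor .$$

By (1), $q\ell\le\frac1{16}+\frac1{32}+\frac1{32}=\frac18$. Consequently

$$H\ge\frac s{8t},\qquad Ht\le\frac s2,\qquad\sqrt{\delta t}\le\frac\ell{\sqrt K},\qquad\delta s\le\frac\delta\varepsilon\le\frac\ell K .\tag{5}$$

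Start the chain from $\nu$. In Steps 2 and 3, the implied constants are independent of $K$.

**Step 2: control the phase within a block.** Put

$$\tilde z=\frac1t\sum_{i=0}^{t-1}e(-i\theta)P^iz,\qquad R=\frac1t\sum_{i=0}^{2t-1}|e(-i\theta)z(X_i)-z(X_0)| .$$

For $i\le t$, the Markov property gives $|e(-i\theta)\tilde z(X_i)-z(X_0)|\le\mathbb E[R\mid\mathcal F_i]$. By Lemma 5(c), $\|R\|_{L^2}\lesssim\sqrt{\delta t}$. Doob's inequality and (5) give

$$\mathbb E_\nu\max_{i\le t}|e(-i\theta)\tilde z(X_i)-z(X_0)|\lesssim\ell/\sqrt K .$$

Call a state $j$ *steady* if, for the chain started at $j$, this maximum is at most $\ell$ with probability at least $19/20$. The unsteady states have $\nu$-measure $\lesssim K^{-1/2}$. By Lemma 5(c) and (5),

$$\mathbb P_\nu(X_{bt}\text{ is unsteady})\lesssim K^{-1/2}\qquad(0\le b<H).$$

**Step 3: control the phase between blocks.** Write $\theta=p/q\pm\varepsilon$. With the same sign, choose real numbers $\phi_0,\dots,\phi_H$ such that

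$$z(X_{bt})=e(btp/q\pm\phi_b),\qquad\xi_b:=\phi_{b+1}-\phi_b-\ell\in[-\tfrac12,\tfrac12].$$

Then $4|\xi_b|\le|z(X_{(b+1)t})-e(t\theta)z(X_{bt})|$. Both parts of Lemma 5(c), together with (5), give

$$\mathbb E|\xi_b|\lesssim\sqrt{\delta t}+\delta s\lesssim\ell/\sqrt K .$$

By Markov's inequality we can now fix $K$ so large that, with probability at least $1-c_0/2$,

$$\sum_{b<H}|\xi_b|\le\frac{H\ell}4,\qquad\#\{b<H:X_{bt}\text{ is unsteady}\}\le\frac H4 .\tag{6}$$

With probability at least $\frac{19}{20}c_0$, we have $X_0\in G$ and $|W(X_i)-W(X_0)|\le w$ for all $i\le s$. Fix one trajectory having these properties as well as (6), and write $j_b=X_{bt}$.

**Step 4: find many separated phases.** By (6), $\phi_H-\phi_0\ge3H\ell/4$. The intervals $[\phi_b,\phi_b+\ell+|\xi_b|]$ with $b<H$ cover $[\phi_0,\phi_H]$. Using (6) again, the union of the intervals $[\phi_b,\phi_b+\ell]$ with $j_b$ steady has length at least $H\ell/4$.

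Let $J$ be a maximal set of indices $b<H$ such that $j_b$ is steady and the $\phi_b$ are pairwise at least $5\ell$ apart. The intervals $[\phi_b-5\ell,\phi_b+6\ell]$ with $b\in J$ cover that union. Hence

$$|J|\ge H/44\gtrsim s/t .$$

Any two of the $\phi_b$ differ by at most $5H\ell/4\le\frac5{16q}\le\frac1q-5\ell$. So the points

$$z(j_b)\,e(cp/q)\qquad(b\in J,\ c\in\mathbb Z/q\mathbb Z)$$

are pairwise separated by at least the fraction $5\ell$ of a full turn. Their mutual distances are at least $20\ell$, and the closed discs of radius $8\ell$ about them are disjoint.

**Step 5: count states.** For $b\in J$, let $A_b$ consist of the states $j$ such that $|W(j)-W(j_b)|\le w$ and $\tilde z(j)$ lies in one of the $q$ discs belonging to $b$. Colour $j$ by the index $c$ of that disc.

The sets $A_b$ are disjoint, and all their states satisfy $|W(j)-W(j_0)|\le2w$. Since $j_0\in G$, Lemma 5(b) gives

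$$\sum_{b\in J}|A_b|\lesssim n\sqrt{\delta s}.\tag{7}$$

Start a new copy of the chain at $j_b$. By steadiness and Lemma 5(a), with probability at least $9/10$ we have, for all $i\le t$,

$$|W(X_i)-W(j_b)|\le w,\qquad|\tilde z(X_i)-z(j_b)e(ip/q)|\le\ell+2\pi\varepsilon t<8\ell .$$

On this event $X_i$ lies in $A_b$ and has colour $i$. Thus $A_b$ is nonempty, and for $q\ge2$ Lemma 4 gives $|A_b|\gtrsim\sqrt{qt}$.

Recall that $t\lesssim\max\{q,\delta/\varepsilon^2\}$ and $qs\varepsilon\asymp1$. For $q\ge2$, inequality (7) yields

$$n^2\delta\gtrsim qs/t\gtrsim\min\{s,\ \varepsilon/\delta\}.$$

For $q=1$ it yields

$$n^2\delta\gtrsim s/t^2\gtrsim\min\{s,\ \varepsilon^3/\delta^2\}.$$

These imply the stated bounds. ∎

### 7) The lower bound in the Theorem

Let $k$ be as in the Theorem. Put $q=q_k$, $s=q_{k+1}$ and $\varepsilon=|\theta-p_k/q_k|$.

*Case $k=0$.* Here $s\ge n^{2/3}$ and $\varepsilon=\theta\le n^{-2/3}$. So $s/n^2\ge\theta n^{-2/3}$, and Lemma 6 gives the claim.

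*Case $k\ge1$.* Put $q'=q_{k-1}$ and $\varepsilon'=|\theta-p_{k-1}/q'|\ge1/(2q'q)$. Minimality of $k$ gives $q'q^3<n^2$. It follows that

$$\frac{\sqrt{\varepsilon'}}n\ge\frac q{2n^2},\qquad\frac{\varepsilon'}{q'}\ge\frac q{2n^2},$$

and, if $q'=1$, also $\varepsilon'n^{-2/3}\ge q/(2n^2)$. Lemma 6 for the convergent with index $k-1$ therefore gives $D_n(\theta)\gtrsim q/n^2$.

This suffices unless $\sqrt\varepsilon>q/n$. In that case $s$ is finite and $\varepsilon/q\ge\sqrt\varepsilon/n$. Also, $qs^3\ge n^2$ gives

$$\frac s{n^2}\ge\frac1{n\sqrt{qs}}\ge\frac{\sqrt\varepsilon}n .$$

Lemma 6 for the convergent with index $k$ gives $D_n(\theta)\gtrsim\sqrt\varepsilon/n$. The lower bound is proved.

### 8) Monotone matrices from random walks

**Lemma 7.** *Let $S$ be an integer-valued random variable, and let $M=(\mathbb P(S=j-i))_{i,j\in[N]}$. If $\zeta$ is an eigenvalue of $M$ and $\mu\in\Xi_4$, then $\zeta\mu\in\Xi_{4N+2}$.*

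*Proof.* Let $f$ be the random map of a monotone $4\times4$ matrix $P$ with eigenvalue $\mu$, independent of $S$. Order $[N]\times[4]$ lexicographically, and adjoin absorbing bottom and top states.

Send $(i,a)$ to $(i+S,f(a))$, or to the bottom or top state if $i+S<1$ or $i+S>N$ respectively. This map is nondecreasing. Its transition matrix is block triangular after reordering, with diagonal block $M\otimes P$. ∎

**Lemma 8 (Realization).** *There is an absolute constant $c>0$ with the following property. Let $(S,\chi)$ be a real random pair taking finitely many values, where $S$ is an integer and $1-m\le S\le1$ for some integer $m$. Assume*

$$\mathbb ES=\mathbb E\chi=0,\qquad\beta S\equiv\theta+\chi\pmod1$$

*for some real constants $\beta,\theta$. Put $\sigma^2=\mathbb ES^2$ and $\eta^2=\mathbb E\chi^2$. If $\sigma>0$, $m\le cn$ and $m\eta\le c\sigma$, then for all real $\theta'$,*

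$$D_n(\theta')\lesssim\frac{\sigma^2}{n^2}+\eta^2+|\theta'-\theta| .$$

*Proof.* Note that $m\ge2$, $\sigma\le m$ and $\mathbb P(S=1)>0$. Take $c\le1/25$ and put

$$N=\bigl\lfloor\min\{n/5,\ \sqrt c\,\sigma/\eta\}\bigr\rfloor ,$$

omitting the second entry if $\eta=0$. Then

$$4N+2\le n,\qquad m/N\le2\sqrt c,\qquad N\eta/\sigma\le\sqrt c .\tag{8}$$

Until $c$ is fixed in Step 3, implied constants are independent of $c$.

Let $M$ be as in Lemma 7, and put

$$\hat M_{ij}=\mathbb E[e(\chi);\,S=j-i]=e(-\theta)\,e(\beta(j-i))\,M_{ij}.$$

Then $\hat M$ is similar to $e(-\theta)M$. We will find an eigenvalue of $\hat M$ close to $1$.

**Step 1: compute $(I-M)^{-1}$.** Define $h:\mathbb Z\to\mathbb R$ recursively by $h(j)=0$ for $j\le0$ and

$$\mathbb E\,h(j+S)-h(j)=\mathbf 1_{j=0}.$$

The recursion can be written as

$$\mathbb P(S=1)\,(h(j+1)-h(j))=\mathbf 1_{j=0}+\mathbb E[h(j)-h(j+S);\,S\le0].$$

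So $h$ is nondecreasing, by induction.

Write $\nabla^2h(j)=h(j+1)-2h(j)+h(j-1)$. For integers $S\le1$, the discrete Taylor formula is

$$h(j+S)=h(j)+S\,(h(j+1)-h(j))+\sum_{l\ge0}(-S-l)_+\nabla^2h(j-l).$$

Put $b_l=\mathbb E(-S-l)_+$. Then $b_l=0$ for $l\ge m-1$, and $\sum_lb_l=\frac12\mathbb E[S(S-1)]=\sigma^2/2$.

Taking expectations shows that $\sum_lb_lh(j-l)$ has second difference $\mathbf 1_{j=0}$. It vanishes for $j\le0$, so it equals $j_+$. Since $h$ is nondecreasing,

$$j_+\le\tfrac12\sigma^2h(j)\le j_++m .\tag{9}$$

For $j\in[N]$, put

$$\mathcal G_{ij}=\frac{h(i)\,h(N+1-j)}{h(N+1)}-h(i-j).$$

This vanishes for $i\le0$ and for $i=N+1$. The recursion for $h$ then shows that its restriction to $[N]\times[N]$ is $(I-M)^{-1}$. By (9),

$$\tfrac12\sigma^2\mathcal G_{ij}=\mathcal G^0_{ij}+O(m),\qquad\mathcal G^0_{ij}=\frac{i(N+1-j)}{N+1}-(i-j)_+ .\tag{10}$$

The symmetric matrix $\mathcal G^0$ is the inverse of $\operatorname{tridiag}(-1,2,-1)$. Its eigenvalues are $g_l=\bigl(4\sin^2\frac{\pi l}{2N+2}\bigr)^{-1}$ for $1\le l\le N$. In particular $g_1\asymp N^2$, and $g_l\le g_1/3$ for $l\ge2$.

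**Step 2: insert the phases.** Put $\Lambda=N^2/\sigma^2\ge1$. The row sums of $\mathcal G$ are the expected exit times of the walk from $[N]$, and by (10) they are $\lesssim\Lambda$. By Markov's inequality and the Markov property, the probability of surviving $t$ steps from any start is $\lesssim e^{-2c't/\Lambda}$, with $c'>0$ absolute.

The sum of $t$ independent copies of $\chi$ has second moment $t\eta^2$. By Cauchy–Schwarz, the absolute row sums of $\hat M^t-M^t$ are therefore $\lesssim\eta\sqrt t\,e^{-c't/\Lambda}$.

Reversing the order of the indices transposes both $M$ and $\hat M$. So the same bound holds for column sums, and hence for the Euclidean operator norm. Summing over $t$ gives

$$\|(I-\hat M)^{-1}-\mathcal G\|\lesssim\eta\Lambda^{3/2}.$$

Together with (8) and (10), this yields

$$\bigl\|\tfrac12\sigma^2(I-\hat M)^{-1}-\mathcal G^0\bigr\|\lesssim mN+N^3\eta/\sigma\lesssim\sqrt c\,N^2 .$$

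**Step 3: locate an eigenvalue.** On the circle $|x-g_1|=g_1/3$, the resolvent of $\mathcal G^0$ has norm at most $3/g_1$. Fix $c$ so small that the last displayed norm is below $g_1/3$.

No eigenvalue then crosses this circle along the segment from $\mathcal G^0$ to $\frac12\sigma^2(I-\hat M)^{-1}$. So the latter matrix has an eigenvalue inside the circle. Hence $\hat M$ has an eigenvalue $\zeta$ with

$$|1-\zeta|\lesssim\sigma^2/N^2\lesssim\sigma^2/n^2+\eta^2 .$$

**Step 4: correct the argument.** The number $e(\theta)\zeta$ is an eigenvalue of $M$. We may assume $|1-\zeta|\le\frac12$, since otherwise the conclusion follows from $D_n\le1$.

By Lemma 1, there is $\mu\in\Xi_4$ such that $e(\theta)\zeta\mu$ lies on the ray through $e(\theta')$ and

$$1-|\mu|\lesssim|1-\zeta|+|\theta'-\theta|.$$

Lemma 7 places $e(\theta)\zeta\mu$ in $\Xi_{4N+2}\subseteq\Xi_n$. ∎

### 9) The upper bound in the Theorem

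For bounded $n\ge4$, use $D_n(\theta)\le D_4(\theta)\lesssim\theta$ if $k=0$, and $D_n\le1$ if $k\ge1$. So assume that $n$ is large.

**9.1) One unrolled cycle.** Let $p/q$ be any fraction with $2\le q\le cn$. Take $S=1-q$ with probability $1/q$ and $S=1$ otherwise. Take $\beta=p/q$ and $\chi=0$. Then $\sigma^2=q-1$, and Lemma 8 gives

$$D_n(\theta')\lesssim q/n^2+|\theta'-p/q|\qquad(\theta'\in\mathbb R).\tag{11}$$

**9.2) The case $k=0$.** Put $d=\lfloor n^{2/3}\rfloor$, so that $\theta\le1/d$. By (11), there is $\lambda_*=re(1/d)\in\Xi_n$ with $1-r\lesssim n^{-4/3}$. Hence $1-\operatorname{Re}\lambda_*\lesssim n^{-4/3}$.

For some $\alpha\in[0,1]$, the point $1-\alpha+\alpha\lambda_*\in\Xi_n$ lies on the ray through $e(\theta)$. Comparing imaginary parts gives $\alpha\lesssim\theta d$. The modulus of this point is at least its real part, so

$$D_n(\theta)\le\alpha(1-\operatorname{Re}\lambda_*)\lesssim\theta n^{-2/3}.$$

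**9.3) The case $k\ge1$: two unrolled cycles.** Put $p/q=p_k/q_k$, $s=q_{k+1}$ and $\varepsilon=|\theta-p/q|$. Then $2\le q\le n^{2/3}$.

Let $c_1>0$ be a small absolute constant. If $s>c_1n^2$, including $s=\infty$, then $\varepsilon\lesssim n^{-2}$ and (11) suffices. Assume $s\le c_1n^2$.

Put $m_0=(n^2s/q)^{1/4}$. Since $s>q$ and $qs^3\ge n^2$, we have $\sqrt n\le m_0\le s$. Choose an integer $i\ge0$ such that

$$m=s-iq\in[m_0,\,m_0+q),$$

and put $p'=p_{k+1}-ip$. By (1), $p'q-pm=\operatorname{sign}(\theta-p/q)$. Set

$$a=\frac1q-m\varepsilon,\qquad b=q\varepsilon .$$

Then $a,b\ge0$, $qa+mb=1$ and $pa+p'b=\theta$. In particular $a+b\le\frac12$. Define

$$
(S,\vartheta)=
\begin{cases}
(1,\,0)&\text{with probability }1-a-b,\\
(1-q,\,p)&\text{with probability }a,\\
(1-m,\,p')&\text{with probability }b.
\end{cases}
$$

Put $\beta=p'/m$ and $\chi=\beta S+\vartheta-\theta$. Then $\mathbb ES=\mathbb E\chi=0$.

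The variable $\chi$ has the same value in the first and third cases, and differs from that value by $1/m$ in the second. Thus

$$\eta^2\le\frac a{m^2}\le\frac1{qm_0^2}=\frac1{n\sqrt{qs}} .$$

Also $\sigma^2=aq(q-1)+bm(m-1)$. Since $1/(2s)\le b\le1/s$,

$$\max\Bigl\{\frac{aq^2}2,\ \frac n{4\sqrt{qs}}\Bigr\}\le\sigma^2\le3q+\frac{2n}{\sqrt{qs}} .$$

It follows that

$$\max\{m,q\}\le c_1^{1/4}n+n^{2/3},\qquad\Bigl(\frac{q\eta}\sigma\Bigr)^2\le\frac2{m^2}\le\frac2n,\qquad\Bigl(\frac{m\eta}\sigma\Bigr)^2\le\frac{4\sqrt{s/q}}n\le4\sqrt{c_1}.$$

For small $c_1$ and large $n$, Lemma 8 therefore applies with $\max\{m,q\}$ in place of $m$. Using (1), it gives

$$D_n(\theta)\lesssim\frac q{n^2}+\frac1{n\sqrt{qs}}\lesssim\frac q{n^2}+\frac{\sqrt\varepsilon}n .$$

Together with part 7, this proves the Theorem. ∎

### 10) Proof of the Corollary

Keep the notation $q,s,\varepsilon$ of part 7. If $k=0$, then $\theta\le n^{-2/3}$. If $k\ge1$, the definition of $k$ and (1) give

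$$\theta\gtrsim n^{-2/3},\qquad q\le n^{2/3},\qquad\varepsilon\le(qn)^{-2/3}.\tag{12}$$

**Item 1.** Let $\lambda=re(\theta)\in\Xi_n$ with $0<\theta\le\frac12$. If $k=0$, then $\operatorname{Im}\lambda\le2\pi\theta$ and $1-\operatorname{Re}\lambda\ge D_n(\theta)\gtrsim\theta n^{-2/3}$. If $k\ge1$, then $r\le1$ and (12) bound the ratio by $\cot(\pi\theta)\lesssim n^{2/3}$. For the reverse inequality, take $r=1-D_n(\theta)$ and let $\theta\downarrow0$.

For an eigenvalue $\mu$ of a monotone generator, apply the upper bound to $e^{t\mu}$ and let $t\downarrow0$. Conversely, if $P$ is monotone, then $P-I$ is a monotone generator, because $e^{t(P-I)}$ is a mixture of powers of $P$.

**Item 2.** The upper bound follows from the Theorem and (12). The choice $\theta=1/\lceil n^{2/3}\rceil$ has $k=0$ and gives the lower bound.

**Item 3.** The omitted area is comparable to $\int_0^{1/2}D_n(\theta)\,d\theta$. The directions with $k=0$ contribute $O(n^{-2})$.

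For $k\ge1$, consider first the term $\sqrt\varepsilon/n$. By (12), each fraction with denominator $q$ contributes $O(1/(qn^2))$ to its integral. The fractions with $q\le\sqrt n$ thus contribute $O(n^{-3/2})$ in total. If $q>\sqrt n$, then $\varepsilon\le q^{-2}$, and the integrand itself is at most $n^{-3/2}$.

Next consider the term $q/n^2$. If $q>x$, the preceding convergent has denominator $q'<n^2/x^3$ and lies within $1/(q'x)$ of $\theta$. Such $\theta$ form a set of measure $O(n^2/x^4)$. Hence

$$\int q\,d\theta\lesssim\sqrt n+\int_{\sqrt n}^\infty\frac{n^2}{x^4}\,dx\lesssim\sqrt n ,$$

which completes the upper bound.

For the lower bound, fix a small absolute $\gamma>0$. The Theorem gives $D_n(\theta)\gtrsim\gamma n^{-3/2}$ unless $k=0$, or $\theta$ lies within $1/n$ of a fraction with denominator at most $\gamma\sqrt n$. These exceptions have measure at most $4^{-2/3}+O(\gamma^2)$, which is below $0.45$ for small $\gamma$.

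**Item 4.** By symmetry take $0<p/q\le\frac12$. Every convergent before $p/q$ satisfies $q_jq_{j+1}^3<q^4\le n^2$. So the Theorem selects $p/q$ itself, with $\varepsilon=0$. ∎
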